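# The Critical Horizon of Bellman Updates for Wasserstein Distributionally Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust Markov decision processes are solved through a Bellman equation that is exact if the transition kernel is redrawn in every period. We determine how long this equation stays accurate if the kernel is drawn only once, independently across states. Let $q$ be the Wasserstein order, let $\sigma$ be the spread of the sampled kernels plus the radius, and let the effective horizon be at most $\sigma^{-\kappa}$. When errors in transition probabilities are measured in relative terms, the critical value of $\kappa$ is $\min\{q,4\}$ for stationary policies and $\min\{q,8/3\}$ for history-dependent policies. For the unweighted $L_q$ metric, with $\sigma$ measured in $L_1$, it is $1$. Below the critical value, the normalized errors of the Bellman value and policy vanish with $\sigma$, uniformly in the numbers of states, actions and samples. Above it, already at radius zero, it is NP-hard to distinguish a normalized optimal value of at least $1-\epsilon$ from one of at most $\epsilon$. The main tool is a local-time inequality that limits how much a policy can gain by learning the kernel.

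## 1 Introduction

The transition kernel of a Markov decision process (MDP) is usually estimated, and small errors in it can accumulate over a long horizon. Distributionally robust MDPs treat the kernel as random and optimize against the worst law in an ambiguity set. A common choice is a Wasserstein ball around $N$ sampled kernels, taken separately at each state. For this model, Yu et al. (2023) compute Bellman updates in quasi-linear time.

These updates see a law only through its mean. This is exact if a fresh kernel is drawn in every period. An estimation error, however, persists: a controller that returns to a state meets the same error again, and may learn it. Fast updates therefore leave two questions open. When do they solve the problem in which the kernel is drawn once? When they fail, can another efficient algorithm succeed?

We show that one exponent answers both questions. Let $H$ be the effective horizon and $\sigma$ the disorder, which is the spread of the samples plus the radius. Returns are normalized to $[0,1]$.

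**Table 1:** Error bounds and critical exponents, for $\sigma\le1/2$ and with $\sigma^\infty=0$.

| Ground metric | Policies | Error bound $\mathcal E$ | Exponent $\kappa^\star$ |
|---|---|---|---|
| absolute | either class | $(\sigma H)^{\min\{q,2\}}$ | $1$ |
| relative | stationary | $\sigma^2H^{1/2}+\sigma^qH$ | $\min\{q,4\}$ |
| relative | history-dependent | $\sigma^2H^{3/4}+\sigma^qH$ | $\min\{q,8/3\}$ |

Our contributions, for kernels that are independent across states, are as follows.

- The Bellman value and policy have error $\mathcal O(\mathcal E)$, with a universal constant (Theorem 4.5). This error vanishes with $\sigma$ if $H\le\sigma^{-\kappa}$ for some $\kappa<\kappa^\star$.
- For every $\kappa>\kappa^\star$, approximating the optimal value within any constant below $1/2$ is NP-hard on instances with $H\le\sigma^{-\kappa}$ and radius zero (Theorem 5.4).

The last row of the table is the main result. For $q=\infty$ and $H=\sigma^{-\kappa}$ with $2<\kappa<8/3$, being told the kernel can be worth almost the whole range of the return. Yet no policy that has to learn the kernel improves appreciably on the stationary Bellman policy.

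Section 2 discusses earlier work and Section 3 defines the model. Sections 4 and 5 state the upper and lower bounds. All proofs are in Appendix A.

**Notation.** Vectors are boldface, $[N]=\{1,\dots,N\}$, and $\Delta_S$ is the probability simplex in $\mathbb R^S$. We write $x^\pm=\max\{\pm x,0\}$, and $|\boldsymbol x|=\max_a\|\boldsymbol x_a\|_1$ for $\boldsymbol x\in\mathbb R^{A\times S}$. A power mean of order $\infty$ is a maximum.

## 2 Related Work

Distributionally robust MDPs are due to Xu and Mannor (2012), and the Wasserstein model to Yang (2017). Grand-Clément and Kroer (2021) and Yu et al. (2023) give fast methods for its Bellman equation.

The distinction between static and redrawn kernels is known. The closest work is Lobo et al. (2020), who show that a static soft-robust objective is NP-hard and bound the error of a dynamic approximation. Benyamine et al. (2026) study which criteria admit dynamic programming in the two settings. Static problems are also shown to be hard by Steimle et al. (2021) and Li (2025). These hardness results couple the parameters of different states. For independent parameters, Fried et al. (2013) prove that the exact Canadian traveller problem is PSPACE-hard.

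Mannor et al. (2007) and Delage and Mannor (2010) expand the return of a fixed policy to second order in the kernel. Kolter and Ng (2009) and Sorg et al. (2010) add exploration bonuses to the mean MDP in Bayesian reinforcement learning. To our knowledge, neither the $H^{3/4}$ bound nor the matching thresholds appear in earlier work.

We borrow three tools. Proposition 4.3 applies the auxiliary chain of Kalikow (1981), which Sabot (2004) used for random walks at low disorder. Proposition 4.4 uses a discrete form of Tanaka's formula (Revuz and Yor, 1999). The reductions start from label cover (Arora et al., 1998; Raz, 1998; Feige, 1998).

## 3 Preliminaries

Consider states $\mathcal S=[S]$, actions $\mathcal A=[A]$, known rewards $r_{sas'}\in[0,1]$, an initial state $s_0$ and a discount factor $\lambda\in[1/2,1)$. Put $H=1/(1-\lambda)$. Let $T$ be independent of everything else, with $\mathbb P(T\ge t)=\lambda^t$, so that $\mathbb E[T+1]=H$. The normalized return of a policy $\boldsymbol\pi$ under a kernel $\boldsymbol p$ is

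$$J(\boldsymbol\pi,\boldsymbol p)=(1-\lambda)\,\mathbb E\sum_{t\ge0}\lambda^tr_{s_ta_ts_{t+1}}=\mathbb E\,r_{s_Ta_Ts_{T+1}}.$$

We write $\Pi_{\rm st}$ and $\Pi_{\rm hd}$ for the randomized stationary and history-dependent policies.

Given kernels $\hat{\boldsymbol p}^1,\dots,\hat{\boldsymbol p}^N$ with average $\boldsymbol p^\circ$, let $\nu_s$ be the empirical law of $\hat{\boldsymbol p}^1_s,\dots,\hat{\boldsymbol p}^N_s\in(\Delta_S)^A$. For $q\in[1,\infty]$ and $\theta\ge0$, the ambiguity set is

$$\mathcal M=\Big\{\textstyle\bigotimes_s\mu_s\ :\ W_q(\mu_s,\nu_s)\le\theta,\ \forall s\in\mathcal S\Big\},$$

where $W_q$ is the Wasserstein distance of order $q$. We consider two ground metrics, each with its own *disorder* $\sigma$.

- The **absolute metric** is the $L_q$ norm, as in Yu et al. (2023). We set
$$\sigma=\max_s\Big(\frac1N\sum_i|\hat{\boldsymbol p}^i_s-\boldsymbol p^\circ_s|^q\Big)^{1/q}+S^{1-1/q}\theta.$$
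- The **relative metric** is $\|\boldsymbol x\|_s=\max_{a,s'}|x_{as'}|/p^\circ_{sas'}$, where $0/0=0$ and $x/0=\infty$ for $x>0$. It describes probabilities known up to a percentage error. We set
$$\sigma=\max_s\Big(\frac1N\sum_i\|\hat{\boldsymbol p}^i_s-\boldsymbol p^\circ_s\|_s^q\Big)^{1/q}+\theta.$$

By Minkowski's inequality, under every $\mu\in\mathcal M$ the variable $|\boldsymbol p_s-\boldsymbol p_s^\circ|$, respectively $\|\boldsymbol p_s-\boldsymbol p^\circ_s\|_s$, has $L^q(\mu)$ norm at most $\sigma$.

In the *static problem*, the kernel is drawn once and is not shown to the controller:

$$V_\Pi=\sup_{\boldsymbol\pi\in\Pi}\inf_{\mu\in\mathcal M}J(\boldsymbol\pi,\mu),\qquad J(\boldsymbol\pi,\mu)=\mathbb E_{\boldsymbol p\sim\mu}J(\boldsymbol\pi,\boldsymbol p).$$

We abbreviate the two values as $V_{\rm st}\le V_{\rm hd}$. The Bellman operator is

$$[\mathfrak T(\boldsymbol v)]_s=\max_{\boldsymbol\pi_s\in\Delta_A}\min_{\boldsymbol p_s\in\mathbb B_s}\sum_a\pi_{sa}\,\boldsymbol p_{sa}^\top\big((1-\lambda)\boldsymbol r_{sa}+\lambda\boldsymbol v\big),$$

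where $\mathbb B_s$ is the convex compact set of means of the admissible $\mu_s$. Each update is a convex program, and value iteration reaches accuracy $\epsilon$ in $\mathcal O(H\log\epsilon^{-1})$ iterations.

Let $V_{\rm B}$ be the value of the fixed point at $s_0$, and let $(\boldsymbol\pi^{\rm B}_s,\boldsymbol p_s^{\rm B})$ be saddle points of the updates at the fixed point. Iterating the saddle-point inequalities gives

$$J(\boldsymbol\pi,\boldsymbol p^{\rm B})\le V_{\rm B}\le J(\boldsymbol\pi^{\rm B},\boldsymbol p),\qquad\forall\boldsymbol\pi\in\Pi_{\rm hd},\ \forall\boldsymbol p\in\textstyle\prod_s\mathbb B_s.\tag{1}$$

## 4 Accuracy Below the Critical Horizon

By (1), it suffices to compare a product law with its mean. In Propositions 4.1–4.4, $\mu=\bigotimes_s\mu_s$ is arbitrary and has mean $\bar{\boldsymbol p}$. Define

$$\rho_s=\max_{a,s'}\frac{|p_{sas'}-\bar p_{sas'}|}{\bar p_{sas'}},\qquad M_k=\max_s\mathbb E_\mu\rho_s^k.$$

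### 4.1 The absolute metric

Here a direct perturbation argument suffices.

**Proposition 4.1.** For $k\in[1,2]$ and $\boldsymbol\pi\in\Pi_{\rm hd}$,
$$|J(\boldsymbol\pi,\mu)-J(\boldsymbol\pi,\bar{\boldsymbol p})|\le2H^k\max_s\mathbb E|\boldsymbol p_s-\bar{\boldsymbol p}_s|^k.$$

### 4.2 The relative metric

We first remove large deviations without moving the mean.

**Proposition 4.2.** There is a product law $\mu'$ with mean $\bar{\boldsymbol p}$ and $\rho_s\le1/2$ for all $s$ such that, for all $k\ge1$ and $\boldsymbol\pi\in\Pi_{\rm hd}$,
$$M_k(\mu')\le M_k(\mu),\qquad|J(\boldsymbol\pi,\mu)-J(\boldsymbol\pi,\mu')|\le2^kM_k(\mu)H.$$

For a stationary policy, the remaining randomness acts as a deterministic second-order change of the kernel.

**Proposition 4.3.** If $\rho_s\le1/2$ almost surely for all $s$, then every $\boldsymbol\pi\in\Pi_{\rm st}$ satisfies
$$|J(\boldsymbol\pi,\mu)-J(\boldsymbol\pi,\bar{\boldsymbol p})|\le M_2\sqrt{2H}.$$

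A history-dependent policy can also estimate the deviations, search for favorable ones and exploit them. The next result bounds its total gain.

**Proposition 4.4.** If $\rho_s\le1/2$ almost surely for all $s$, then every $\boldsymbol\pi\in\Pi_{\rm hd}$ satisfies
$$J(\boldsymbol\pi,\mu)\le\max_{\boldsymbol\pi'\in\Pi_{\rm st}}J(\boldsymbol\pi',\bar{\boldsymbol p})+121\,M_2H^{3/4}+12800\,M_3H.$$

The exponent arises as follows. After $n_s$ visits to $s$, the posterior mean has typically moved by a relative amount of at most about $M_2\sqrt{n_s}$. The profit from this is proportional to $\ell_s$, the total size of the changes in value on leaving $s$. The value process is bounded, so its local time at each level is bounded in expectation. This gives $\sum_s\mathbb E\ell_s^2=\mathcal O(\sqrt H)$. Since $\sum_s\mathbb En_s\le H$, the sum $\sum_s\sqrt{n_s}\,\ell_s$ has expectation $\mathcal O(H^{3/4})$.

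**Theorem 4.5.** There is a universal constant $C$ with the following property. For every $q\in[1,\infty]$, either metric, $\Pi\in\{\Pi_{\rm st},\Pi_{\rm hd}\}$ and $\sigma\le1/2$,
$$V_{\rm B}-C\mathcal E\ \le\ \inf_{\mu\in\mathcal M}J(\boldsymbol\pi^{\rm B},\mu)\ \le\ V_\Pi\ \le\ V_{\rm B}+C\mathcal E,$$
where $\mathcal E$ is given in Table 1. In particular, if $H\le\sigma^{-\kappa}$ for a fixed $\kappa<\kappa^\star$, the error is $\mathcal O(\sigma^c)$ for some $c>0$.

## 5 Hardness Above the Critical Horizon

A *label cover instance* is a simple biregular bipartite graph on $\mathcal U\cup\mathcal W$, with a map $\phi_{uw}$ from left labels to right labels on each edge. A labeling satisfies the edge $uw$ if $\phi_{uw}$ sends the label of $u$ to that of $w$. We use the following theorem (Arora et al., 1998; Raz, 1998; Feige, 1998). For every $\delta>0$, with degrees and alphabets depending only on $\delta$, it is NP-hard to distinguish these two cases:

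- **YES:** some labeling satisfies every edge.
- **NO:** no labeling satisfies more than a fraction $\delta$ of the edges.

Fix $\epsilon\le1/12$ with $1/\epsilon$ an integer. Each proposition below gives, for a suitable $\delta=\delta(\epsilon)$, a polynomial-time reduction to instances with $\theta=0$ and $H\le\sigma^{-\kappa}$, where $H$ is a polynomially bounded integer. The three reductions use rare traps, revisits and learning, respectively.

**Proposition 5.1.** Take the absolute metric and $\kappa>1$, or the relative metric with $q<\infty$ and $\kappa>q$. There is a reduction with $V_{\rm B}\ge1-\epsilon$ in which YES gives $V_{\rm st}\ge1-2\epsilon$ and NO gives $V_{\rm hd}\le2\epsilon$.

**Proposition 5.2.** Take the relative metric, any $q$, and $\kappa>4$. There is a reduction with $N=2$, constant $H$ and $V_{\rm B}=\epsilon$ in which YES gives $V_{\rm st}\ge1-4\epsilon$ and NO gives $V_{\rm st}\le3\epsilon$.

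**Proposition 5.3.** Take the relative metric, any $q$, and $\kappa>8/3$. There is a reduction with $N=2$ and $V_{\rm B}=\epsilon$ in which YES gives $V_{\rm hd}\ge1-3\epsilon$ and NO gives $V_{\rm hd}\le3\epsilon$.

**Theorem 5.4.** Fix $q\in[1,\infty]$, either metric, $\Pi\in\{\Pi_{\rm st},\Pi_{\rm hd}\}$, $\kappa>\kappa^\star$ and $\epsilon\in(0,1/2)$. On instances with $\theta=0$, $H\le\sigma^{-\kappa}$ and $H$ given in unary, it is NP-hard to distinguish $V_\Pi\ge1-\epsilon$ from $V_\Pi\le\epsilon$. Moreover, there are such instances with arbitrarily small $\sigma$ and $|V_\Pi-V_{\rm B}|\ge1-2\epsilon$.

The last statement shows that the exponent $8/3$ cannot be obtained by bounding the value of knowing the kernel. It also shows that the radius alone can make the Bellman equation fail.

**Proposition 5.5.** Take the relative metric and fix $\epsilon>0$.

1. For $q=\infty$ and $2<\kappa<8/3$, there are instances with $\theta=0$, arbitrarily small $\sigma$ and $H=\sigma^{-\kappa}$ in which $V_{\rm hd}\le\epsilon$, while a controller that is told the kernel earns at least $1-\epsilon$.
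2. For $q<\infty$ and $0<\theta\le1/2$, there is an instance with $N=1$ and $H=\mathcal O(\theta^{-q}\epsilon^{-2})$ in which $V_{\rm B}\ge1-\epsilon$ and $V_{\rm hd}\le\epsilon$.

## 6 Conclusion

For a kernel drawn once, independently across states, Bellman updates remain accurate up to the horizon exponents of Table 1. Unless P = NP, no polynomial-time method attains a larger exponent. The hardness results are worst-case statements in the total disorder and are proved at radius zero. We do not determine the complexity when the radius is required to dominate the spread of the samples.

## References

- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- A. Benyamine, J. Grand-Clément, M. Petrik, M. I. Jordan and A. Durmus. Dynamic programming for epistemic uncertainty in Markov decision processes. arXiv:2602.03381, 2026.
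- E. Delage and S. Mannor. Percentile optimization for Markov decision processes with parameter uncertainty. *Oper. Res.*, 2010.
- U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
- D. Fried, S. E. Shimony, A. Benbassat and C. Wenner. Complexity of Canadian traveler problem variants. *Theoret. Comput. Sci.*, 2013.
- J. Grand-Clément and C. Kroer. First-order methods for Wasserstein distributionally robust MDP. *ICML*, 2021.
- S. Kalikow. Generalized random walk in a random environment. *Ann. Probab.*, 1981.
- J. Z. Kolter and A. Y. Ng. Near-Bayesian exploration in polynomial time. *ICML*, 2009.
- Y. Li. Computational hardness of static distributionally robust Markov decision processes. arXiv:2511.02224, 2025.
- E. A. Lobo, M. Ghavamzadeh and M. Petrik. Soft-robust algorithms for batch reinforcement learning. arXiv:2011.14495, 2020.
- S. Mannor, D. Simester, P. Sun and J. N. Tsitsiklis. Bias and variance approximation in value function estimates. *Management Sci.*, 2007.
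- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 1999.
- C. Sabot. Ballistic random walks in random environment at low disorder. *Ann. Probab.*, 2004.
- J. Sorg, S. Singh and R. L. Lewis. Variance-based rewards for approximate Bayesian reinforcement learning. *UAI*, 2010.
- L. N. Steimle, D. L. Kaufman and B. T. Denton. Multi-model Markov decision processes. *IISE Trans.*, 2021.
- H. Xu and S. Mannor. Distributionally robust Markov decision processes. *Math. Oper. Res.*, 2012.
- I. Yang. A convex optimization approach to distributionally robust Markov decision processes with Wasserstein distance. *IEEE Control Syst. Lett.*, 2017.
- Z. Yu, L. Dai, S. Xu, S. Gao and C. P. Ho. Fast Bellman updates for Wasserstein distributionally robust MDPs. *NeurIPS*, 2023.

## A Appendix: Proofs

### A.1 Proofs of results in Section 4

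**Proof of Proposition 4.1.** Put $\boldsymbol\xi=\boldsymbol p-\bar{\boldsymbol p}$ and $\varsigma=\max_s(\mathbb E|\boldsymbol\xi_s|^k)^{1/k}$. Let $J_{\mathfrak h}(\boldsymbol p)$ be the normalized continuation return after a history $\mathfrak h$. Unrolling the one-step recursion gives

$$J(\boldsymbol\pi,\boldsymbol p)-J(\boldsymbol\pi,\bar{\boldsymbol p})=\mathbb E^{\boldsymbol\pi,\bar{\boldsymbol p}}\sum_t\lambda^t\sum_{s'}\xi_{s_ta_ts'}\big[(1-\lambda)r_{s_ta_ts'}+\lambda J_{\mathfrak h_ta_ts'}(\boldsymbol p)\big].\tag{2}$$

The same identity after $\mathfrak h$ gives $|J_{\mathfrak h}(\boldsymbol p)-J_{\mathfrak h}(\bar{\boldsymbol p})|\le\sum_xd_{\mathfrak h}(x)|\boldsymbol\xi_x|$, with deterministic nonnegative weights of total mass $H$. By independence,

$$\mathbb E\big[|J_{\mathfrak h}(\boldsymbol p)-J_{\mathfrak h}(\bar{\boldsymbol p})|\,\big|\,\boldsymbol p_s\big]\le\min\{1,H\max\{|\boldsymbol\xi_s|,\varsigma\}\}\le(H\max\{|\boldsymbol\xi_s|,\varsigma\})^{k-1}.$$

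Since $\mathbb E\boldsymbol\xi=\boldsymbol 0$, subtracting from the bracket in (2) its value at $\bar{\boldsymbol p}$ leaves the $\mu$-expectation unchanged. The absolute value of that expectation is therefore at most
$$H^k\max_s\mathbb E\big[|\boldsymbol\xi_s|\max\{|\boldsymbol\xi_s|,\varsigma\}^{k-1}\big]\le2H^k\varsigma^k.\qquad\square$$

**Proof of Proposition 4.2.** Fix $s$. Let $\beta=\mathbb E[\rho_s;\rho_s>1/2]$ and $\boldsymbol u=\mathbb E[\boldsymbol p_s-\bar{\boldsymbol p}_s;\rho_s>1/2]$. If $\beta=0$, keep $\mu_s$. Otherwise restrict $\mu_s$ to $\{\rho_s\le1/2\}$ and add an atom of mass $2\beta$ at $\bar{\boldsymbol p}_s+\boldsymbol u/(2\beta)$. This point lies in $(\Delta_S)^A$ and has $\rho_s\le1/2$. The total mass is at least $1$, and we normalize to obtain $\mu_s'$.

The mean is unchanged. Since $2\beta\,2^{-k}\le\mathbb E[\rho_s^k;\rho_s>1/2]$, the $k$-th moment does not increase. The total variation distance between $\mu_s$ and $\mu'_s$ is at most $2\beta\le2^kM_k(\mu)$.

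Couple $\mu_s$ and $\mu_s'$ optimally, independently over $s$. Run the two processes together, revealing each pair at the first visit to its state. There are at most $T+1$ first visits by time $T$, so a disagreement is met with probability at most $2^kM_k(\mu)H$. $\square$

**Proof of Proposition 4.3.** Let $d^{\boldsymbol p}(s)=\sum_t\lambda^t\mathbb P^{\boldsymbol\pi,\boldsymbol p}(s_t=s)$. Following Kalikow (1981), define
$$\boldsymbol p'_s=\mathbb E[d^{\boldsymbol p}(s)\boldsymbol p_s]\big/\mathbb E[d^{\boldsymbol p}(s)],$$
with $\boldsymbol p_s'=\bar{\boldsymbol p}_s$ if the denominator vanishes. Averaging the flow equations
$$d^{\boldsymbol p}(s')=\mathbf 1\{s'=s_0\}+\lambda\sum_{s,a}d^{\boldsymbol p}(s)\pi_{sa}p_{sas'}$$
shows that $\mathbb Ed^{\boldsymbol p}=d^{\boldsymbol p'}$. Hence $J(\boldsymbol\pi,\mu)=J(\boldsymbol\pi,\boldsymbol p')$.

Fix $s$, and let $u(s')$ be the expectation of $\lambda^{\text{hitting time of }s}$ from $s'$, with $u(s)=1$. It does not depend on $\boldsymbol p_s$, and
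$$d^{\boldsymbol p}(s)=\frac{u(s_0)}{\sum_{a,s'}\pi_{sa}p_{sas'}(1-\lambda u(s'))}.$$
The denominator is linear in $\boldsymbol p_s$ with nonnegative coefficients. Conditionally on the other states, $d^{\boldsymbol p}(s)$ is thus a constant multiple of $1/(1+z)$, where $\mathbb Ez=0$ and $|z|\le\rho_s$. Now $\mathbb E[1/(1+z)]\ge1$, and
$$\Big|\mathbb E\frac{p_{sas'}-\bar p_{sas'}}{1+z}\Big|=\Big|\mathbb E\frac{(p_{sas'}-\bar p_{sas'})z}{1+z}\Big|\le2M_2\,\bar p_{sas'}.$$

So $|p'_{sas'}-\bar p_{sas'}|\le2M_2\bar p_{sas'}$. Bounding relative entropy by $\chi^2$-divergence gives $\mathrm{KL}(\boldsymbol p'_{sa}\|\bar{\boldsymbol p}_{sa})\le4M_2^2$. The laws of the first $T+1$ transitions then have relative entropy at most $4M_2^2H$, and Pinsker's inequality completes the proof. $\square$

**Proof of Proposition 4.4.** Let $\mathbb P$ be the law of the trajectory and $T$ when $\boldsymbol p\sim\mu$. Let $\mathcal F_t$ be generated by $s_0,a_0,\dots,s_t,a_t$ and the events $\{T=j\}$ for $j<t$.

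For a state $s$ and a value $\boldsymbol x$ of $\boldsymbol p_s$ with $\rho_s(\boldsymbol x)\le1/2$, let $\mathbb P^{s,\boldsymbol x}$ be the law obtained by fixing $\boldsymbol p_s=\boldsymbol x$ and drawing the other states from $\mu$. Put $\mathbb Q^s=\mathbb P^{s,\bar{\boldsymbol p}_s}$. Path probabilities factorize over states. On $\mathcal F_t$, the densities of $\mathbb P^{s,\boldsymbol x}$ and $\mathbb P$ with respect to $\mathbb Q^s$ are therefore

$$Z_t(\boldsymbol x)=\prod_{j<t:\,s_j=s}\frac{x_{a_js_{j+1}}}{\bar p_{sa_js_{j+1}}}\qquad\text{and}\qquad\bar Z_t=\int Z_t(\boldsymbol x)\,d\mu_s.$$

On $\{s_t=s\}$, the law of $s_{t+1}$ given $\mathcal F_t$ under $\mathbb P$ is $\tilde{\boldsymbol p}_t=\int Z_t(\boldsymbol x)\boldsymbol x_{a_t}\,d\mu_s/\bar Z_t$. Under $\mathbb P^{s,\boldsymbol x}$, transitions from states other than $s$ have the same conditional laws as under $\mathbb P$. All these conditional laws lie between $\frac12\bar{\boldsymbol p}_{s_ta_t}$ and $\frac32\bar{\boldsymbol p}_{s_ta_t}$.

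*Step 1: reduction to a stopped drift.* Let $v$ be the optimal normalized value function for $\bar{\boldsymbol p}$. Put $Y_t=v(s_t)$ for $t\le T$ and $Y_t=r_{s_Ta_Ts_{T+1}}$ for $t>T$. Then $Y_t\in[0,1]$ and $J(\boldsymbol\pi,\mu)=\mathbb EY_{T+1}$. Write $\Delta Y_t=Y_{t+1}-Y_t$, and define

$$\begin{aligned}g_t&=\sum_{s'}(\tilde p_{ts'}-\bar p_{s_ta_ts'})\big[(1-\lambda)r_{s_ta_ts'}+\lambda v(s')-v(s_t)\big],\\m_t&=\sum_{s'}\bar p_{s_ta_ts'}\big[(1-\lambda)|r_{s_ta_ts'}-v(s_t)|+\lambda|v(s')-v(s_t)|\big].\end{aligned}$$

We have $|g_t|\le1/2$. Bellman's inequality gives $\mathbb E[\Delta Y_t|\mathcal F_t]\le g_t$ on $\{t\le T\}$.

Let $\tau$ be the first $t$ with $t>T$ or $\sum_{j<t}|g_j|\ge1$, and let $G=\sum_{t<\tau}|g_t|\le3/2$. If $\tau\le T$, then $G\ge1$. Hence

$$J(\boldsymbol\pi,\mu)-v(s_0)\le\mathbb E[Y_\tau-Y_0]+\mathbb P(\tau\le T)\le2\,\mathbb EG.\tag{3}$$

*Step 2: local time.* We claim that for every $y\in[0,1]$ and every stopping time $\zeta$,

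$$\mathbb E\Big[\sum_{\zeta\le t<\tau}m_t\mathbf 1\{Y_t=y\}\,\Big|\,\mathcal F_\zeta\Big]\le10,\tag{4}$$

both under $\mathbb P$ and under every $\mathbb P^{s,\boldsymbol x}$ with $v(s)=y$. By convexity,
$$\mathbf 1\{Y_t=y\}(\Delta Y_t)^-\le(y-Y_{t+1})^+-(y-Y_t)^++\mathbf 1\{Y_t<y\}\Delta Y_t.$$
If $t<\tau$ and $Y_t<y$, then $s_t\ne s$, so the conditional mean of $\Delta Y_t$ is at most $g_t$ under each of these laws. The sum of the left side over $\zeta\le t<\tau$ thus has conditional mean at most $1+3/2$.

For a step drawn from $\bar{\boldsymbol p}$, the increment has nonpositive mean, so $m_t$ is at most twice the mean of its negative part. The actual transition probabilities are at least half those of $\bar{\boldsymbol p}$. Hence $m_t\le4\,\mathbb E[(\Delta Y_t)^-|\mathcal F_t]$, which proves (4).

Define
$$n_s=\sum_{t<\tau}\mathbf 1\{s_t=s\},\qquad\ell_s=\sum_{t<\tau}m_t\mathbf 1\{s_t=s\},\qquad\Lambda_y=\sum_{s:\,v(s)=y}\ell_s.$$
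Expanding the square and applying (4) at the earlier of the two times gives $\mathbb E\Lambda_y^2\le20\,\mathbb E\Lambda_y$. Next, the identity
$$(\Delta Y_t)^2=(1-Y_{t+1})^2-(1-Y_t)^2+2(1-Y_t)\Delta Y_t$$
gives $\mathbb E\sum_{t<\tau}(\Delta Y_t)^2\le4$, and so $\mathbb E\sum_{t<\tau}m_t^2\le8$. Since $\mathbb E\tau\le H$, the Cauchy–Schwarz inequality yields

$$\sum_s\mathbb E\ell_s^2\le\sum_y\mathbb E\Lambda_y^2\le20\,\mathbb E\sum_{t<\tau}m_t\le20\sqrt{8H}\le57\sqrt H.\tag{5}$$

*Step 3: the gain at one state.* Fix $s$, write $\mathbb Q=\mathbb Q^s$ and $\rho=\rho_s(\boldsymbol x)$, and let $G_s$ be the part of $G$ collected at $s$. Because $\mu_s$ has mean $\bar{\boldsymbol p}_s$, on $\{s_t=s\}$ we have
$$\bar Z_t(\tilde{\boldsymbol p}_t-\bar{\boldsymbol p}_{sa_t})=\int(Z_t(\boldsymbol x)-1)(\boldsymbol x_{a_t}-\bar{\boldsymbol p}_{sa_t})\,d\mu_s.$$
Changing measure term by term gives

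$$\mathbb EG_s\le\int\rho\;\mathbb E_{\mathbb Q}\Big[\sum_{t<\tau:\,s_t=s}|Z_t(\boldsymbol x)-1|\,m_t\Big]d\mu_s.\tag{6}$$

Let $\bar\zeta$ be the minimum of $\tau$ and the first time that $\bar Z_t\le1/2$. Let $\zeta_{\boldsymbol x}$ be the minimum of $\bar\zeta$ and the first time that $|Z_t(\boldsymbol x)-1|\ge1$. Put $Z^*_{\boldsymbol x}=\max_{t\le\zeta_{\boldsymbol x}}|Z_t(\boldsymbol x)-1|$.

On $\{t<\bar\zeta\}$, the density of $\mathbb Q$ with respect to $\mathbb P$ on $\mathcal F_t$ is at most $2$. Both $n_s$ and $\ell_s^2$ are sums over $t<\tau$ of nonnegative $\mathcal F_t$-measurable increments. Their versions stopped at $\bar\zeta$ therefore have $\mathbb Q$-expectations at most $2\mathbb En_s$ and $2\mathbb E\ell_s^2$.

Under $\mathbb Q$, the process $Z_t(\boldsymbol x)$ is a martingale. Before $\zeta_{\boldsymbol x}$, its increments have conditional variance at most $4\rho^2\mathbf 1\{s_t=s\}$. Doob's inequality gives

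$$\mathbb E_{\mathbb Q}(Z^*_{\boldsymbol x})^2\le32\rho^2\,\mathbb En_s.\tag{7}$$

By Cauchy–Schwarz, the times $t<\zeta_{\boldsymbol x}$ contribute at most $8\rho\,(\mathbb En_s\,\mathbb E\ell_s^2)^{1/2}$ to the inner expectation in (6).

For the later times, use $|Z_t-1|\le Z_t+1$. Given $\mathcal F_{\zeta_{\boldsymbol x}}$, the factor $Z_t/Z_{\zeta_{\boldsymbol x}}$ changes $\mathbb Q$ into $\mathbb P^{s,\boldsymbol x}$, and $Z_{\zeta_{\boldsymbol x}}\le3$. Applying (4) under both laws bounds the contribution of these times by $40\,\mathbb Q(\zeta_{\boldsymbol x}<\tau)$.

If $\zeta_{\boldsymbol x}<\tau$, then $Z^*_{\boldsymbol x}\ge1$ or $\bar\zeta<\tau$. For every $\boldsymbol x'$ we have $1-Z_{\bar\zeta}(\boldsymbol x')\le Z^*_{\boldsymbol x'}$, since either $\zeta_{\boldsymbol x'}=\bar\zeta$ or $Z^*_{\boldsymbol x'}\ge1$. Thus $\bar\zeta<\tau$ implies $\int(Z^*_{\boldsymbol x'})^2d\mu_s\ge1/4$. Markov's inequality and (7) give
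$$\mathbb Q(\zeta_{\boldsymbol x}<\tau)\le(32\rho^2+128M_2)\,\mathbb En_s.$$

Substituting in (6) and using $M_1M_2\le M_3$, we obtain
$$\mathbb EG_s\le8M_2(\mathbb En_s\,\mathbb E\ell_s^2)^{1/2}+6400M_3\,\mathbb En_s.$$
Sum over $s$ and use $\sum_s\mathbb En_s\le H$, Cauchy–Schwarz and (3):

$$J(\boldsymbol\pi,\mu)-v(s_0)\le16M_2\Big(H\sum_s\mathbb E\ell_s^2\Big)^{1/2}+12800M_3H.\tag{8}$$

The proposition follows from (5). $\square$

**Proof of Theorem 4.5.** We may assume $\mathcal E\le1$. Let $\mu\in\mathcal M$. For the absolute metric, $|\boldsymbol p_s-\bar{\boldsymbol p}_s|$ has $L^q$ norm at most $2\sigma$. Proposition 4.1 with $k=\min\{q,2\}$ bounds the gap between $\mu$ and its mean by $8\mathcal E$.

For the relative metric, $\|\bar{\boldsymbol p}_s-\boldsymbol p^\circ_s\|_s\le\sigma\le1/2$. Hence $\bar{\boldsymbol p}\ge\boldsymbol p^\circ/2$, and $\rho_s$ has $L^q$ norm at most $4\sigma$. At a cost of $\mathcal O(\sigma^{\min\{q,4\}}H)$, Proposition 4.2 replaces $\mu$ by a law with $\rho_s\le1/2$ and $M_j\le(4\sigma)^{\min\{q,j\}}$ for $j=2,3$. Propositions 4.3 and 4.4 then give total gaps of orders
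$$\sigma^{\min\{q,2\}}H^{1/2}+\sigma^{\min\{q,4\}}H\qquad\text{and}\qquad\sigma^{\min\{q,2\}}H^{3/4}+\sigma^{\min\{q,3\}}H.$$
Each is $\mathcal O(\mathcal E)$ for its row of Table 1, because $\sigma^4H=(\sigma^2H^{1/2})^2$ and $\sigma^3H\le(\sigma^2H^{3/4})^{4/3}$.

For the first inequality of the theorem, apply the stationary bound to $\boldsymbol\pi^{\rm B}$ and every $\mu\in\mathcal M$, and use (1). For the last, apply the bound for $\Pi$ to a law in $\mathcal M$ with mean $\boldsymbol p^{\rm B}$, and use (1) again. $\square$

### A.2 Proofs of results in Section 5

Let $W=|\mathcal W|$, and let $d$ be the left degree. A *cell* is a pair $c=(w,b)$ of a right vertex and a right label. In a *query*, the process moves to a uniform $u\in\mathcal U$. The controller chooses a label $a$, and the process moves to the cell $(w,\phi_{uw}(a))$ for a uniform neighbor $w$ of $u$. In all constructions, unspecified actions duplicate specified ones.

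A randomized choice of labels induces a distribution $\boldsymbol f$ on cells, with $\sum_bf_{wb}=1/W$. For a satisfying labeling, $\boldsymbol f$ is uniform on $W$ cells. In the NO case,

$$\|\boldsymbol f\|_2^2\le\frac1W\sum_w\max_bf_{wb}\le\frac\delta W,\tag{9}$$

because the sum is the expected fraction of satisfied edges when each $w$ takes its most likely label.

At $\theta=0$ the ambiguity set contains only $\bigotimes_s\nu_s$, so the sample index is drawn independently at each state.

#### A.2.1 Rare traps

**Proof of Proposition 5.1.** Choose $\delta$ with $1/(4\delta)$ an integer and $e^{-\epsilon/(16\delta)}\le\epsilon$. Put $j=W/(4\delta)$ and $m=j/\epsilon$.

The process starts at a hub. With probability $1/m$ it moves to an absorbing goal with reward $1$, and otherwise it makes a query. All other rewards are $0$. Each cell is a *passage* back to the hub, made of states at which the process either advances or stays. For an integer $D$, the passages are as follows.

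- *Absolute metric.* There is one state. It advances with probability $0$ in one of $N=W/\epsilon$ samples, and with probability $1/D$ in the others. Thus $\sigma\le2/D$.
- *Relative metric.* There are $D$ consecutive states. Each advances with probability $0$ in one of $N=DW/\epsilon$ samples, $1$ in another, and $1/2$ in the rest. Thus $\sigma^q=2/N\le1/D$.

In both cases, passages are independently blocked with a probability $\eta\in[\epsilon/(2W),\epsilon/W]$. The expected crossing time is at most $2D$ for every unblocked realization, and also for the mean kernel. Set $H=4mD/\epsilon$. Taking $D$ to be a sufficiently large power of $m$ ensures $H\le\sigma^{-\kappa}$.

Under the mean kernel, the expected time to the goal is at most $m(2D+2)\le\epsilon H$, so $V_{\rm B}\ge1-\epsilon$. In the YES case, a satisfying labeling uses $W$ passages. They are all unblocked with probability at least $1-\epsilon$, so $V_{\rm st}\ge1-2\epsilon$.

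In the NO case, consider any of the first $j$ queries and any history before it. Fewer than $j$ passages have been entered. By (9) and Cauchy–Schwarz, the query enters one of them with probability at most $\sqrt{j\delta/W}=1/2$. A new passage is blocked with probability $\eta$, independently of the history. The goal is therefore reached with probability at most $j/m+(1-\eta/2)^j\le2\epsilon$. $\square$

#### A.2.2 Ladders

The other two reductions share a frame. Let $H\ge\epsilon^{-2}$ be a perfect square and $L=\sqrt H/\epsilon$. Each state has a height $h\in\{0,\dots,L\}$ and pays reward $h/L$. There is one hub at each height, and the hubs at $0$ and $L$ are absorbing. The process starts at the hub of height $\sqrt H$. A *round* starts at an interior hub and keeps its height until it ends at an adjacent hub.

The return is the expected height of $s_T$ divided by $L$. In both constructions, the height is a martingale under the mean kernel for every policy. Hence $v=h/L$ and $V_{\rm B}=\epsilon$. Let $R$ be the number of rounds that start at times $t\le T$.

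**Lemma A.1.** Suppose that the heights at the ends of rounds form a submartingale, and that each round has conditional expected duration at most $6$. If $\mathbb ER<\epsilon^3H$, the return is at least $1-3\epsilon$.

*Proof.* Let $n=\lceil\epsilon^2H\rceil\le2\epsilon^2H$. Each of the following events has probability at most $\epsilon$.

- $R\ge n$. This follows from Markov's inequality.
- The first $n$ rounds, or all rounds if there are fewer, end after time $T$. The probability is at most $6n/H$.
- Height $0$ is reached within $n$ rounds. Kolmogorov's inequality for the martingale part bounds the probability by $n/H$.

Outside these events, the process is absorbed at height $L$ by time $T$. $\square$

**Proof of Proposition 5.2.** Put $\delta=\epsilon^4/256$ and $\beta=\delta/(8d)$. Choose a large constant $H$ and a rational $\sigma\le1/2$ with
$$K:=\beta^2\sigma^2\sqrt H/d\in[64\epsilon^{-4},128\epsilon^{-4}].$$
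Since $\kappa>4$, we have $H\le\sigma^{-\kappa}$ for large $H$.

Place $H^2/\epsilon$ copies of the label cover instance at each interior height. A hub starts a query in a uniform copy at its height. Each cell $c=(w,b)$ has a parameter $\omega_c$, equal to $\sigma$ in one sample and $-\sigma$ in the other. From the cell, the process moves

- to a uniform neighbor $u$ of $w$ in the same copy, from which the query continues, with probability $\beta(1+\omega_c)$;
- to the hub above with probability $(1-\beta)/2$;
- to the hub below with probability $(1-\beta)/2-\beta\omega_c$.

The disorder is $\sigma$, the drift of the height at $c$ is $\beta\omega_c$, and rounds have expected duration at most $5$.

We analyze the variant in which all parameters are redrawn at the start of each round. It can be coupled with the static model until a copy is selected twice. This happens by time $T$ with probability at most $\mathbb E\binom{T+1}2\,\epsilon/H^2\le\epsilon$, so the two returns differ by at most $\epsilon$.

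Fix a stationary policy and a height $h$. Let $c_1,c_2,\dots$ be the cells that a round would visit if it never exited. This sequence is independent of the parameters. The cell $c_k$ is reached $2k$ steps after the hub. Summing the drifts, the return $J'$ of the variant satisfies
$$J'-\epsilon=\frac\beta L\,\mathbb E\sum_{i=1}^R\Gamma_{h_i}(\lambda),\qquad\Gamma_h(\lambda)=\sum_{k\ge1}\lambda^{2k+1}\beta^{k-1}\,\mathbb E\Big[\omega_{c_k}\prod_{j<k}(1+\omega_{c_j})\Big],$$
where $h_i$ is the height of round $i$.

Every nonconstant monomial in the parameters has expectation in $[0,\sigma^2]$. Hence all terms are nonnegative, and those with $k\ge3$ sum to at most $\sigma^2\sum_{k\ge3}(2\beta)^{k-1}\le8\beta^2\sigma^2$. In particular, the drift $\beta\Gamma_h(1)$ of a whole round is nonnegative.

The term $k=1$ vanishes, and the term $k=2$ equals $\lambda^5\beta\sigma^2\,\mathbb P(c_1=c_2)$. Within a copy, given $c_1=(w,b)$, the next label projects to $b$ on the edge to $w$ with probability $Wf_{wb}$. That edge is then chosen with probability $1/d$. So $\mathbb P(c_1=c_2)$ is the average over copies of $W\|\boldsymbol f\|_2^2/d$.

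In the NO case, (9) gives $\Gamma_h(\lambda)\le2\delta\beta\sigma^2/d$. As $\mathbb ER\le H$, we get $J'-\epsilon\le2\epsilon\delta K\le\epsilon$.

In the YES case, a satisfying labeling gives $\Gamma_h(\lambda)\ge\beta\sigma^2/(32d)$. Since $J'\le1$, this forces $\mathbb ER\le32H/(\epsilon K)<\epsilon^3H$. Lemma A.1 gives $J'\ge1-3\epsilon$. Allowing for the coupling error proves both claims. $\square$

**Proof of Proposition 5.3.** Place one copy of the label cover instance at each interior height, and let each interior hub start a query. At a cell $c$, the controller chooses $z\in\{-1,1\}$. The process then moves to the hub above with probability $(1+z\omega_c)/2$, and otherwise to the hub below. We call this step a *play*. Again $\omega_c=\pm\sigma$ in the two samples. The disorder is $\sigma$, and each round takes three steps.

Put $K_0=2000\epsilon^{-6}$ and choose $\delta$ with $242K_0\sqrt\delta\le\epsilon$. Let $H$ be a sufficiently large even power of $2W$, and choose a rational $\sigma$ of polynomial size with
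$$K:=\sigma^2H^{3/4}/\sqrt W\in[K_0,2K_0].$$
Then $\sigma=\Theta(W^{1/4}H^{-3/8})$. As $\kappa>8/3$, a power depending only on $\epsilon$ and $\kappa$ ensures $H\le\sigma^{-\kappa}$ and the conditions on $H$ used below.

*The NO case.* Fix any policy and use the notation from the proof of Proposition 4.4. Here $m_t=\lambda/L$ at cells and $m_t=0$ elsewhere, so $\ell_c=\lambda n_c/L$.

Call a round *active* if its play occurs before $\tau$. Since $g_t$ vanishes away from cells, this event is determined by $T$ and the history at the start of the round. Given this information, the cell played has a distribution satisfying (9).

The vector $(n_c)_c$ is thus the sum of these distributions over active rounds, plus a martingale whose expected squared norm is at most $H$. At height $h$, the first sum has norm at most $\sqrt{\delta/W}$ times the number of active rounds there, which is $L\Lambda_{h/L}/\lambda$. Minkowski's inequality and (5) give
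$$\Big(\sum_c\mathbb E\ell_c^2\Big)^{1/2}\le\sqrt{\delta/W}\,\Big(\sum_y\mathbb E\Lambda_y^2\Big)^{1/2}+\frac{\sqrt H}L\le\sqrt{57\delta/W}\,H^{1/4}+1.$$
By (8), the return is at most
$$\epsilon+121\sqrt\delta\,K+16\sigma^2\sqrt H+12800\sigma^3H.$$
The second term is at most $\epsilon$. The last two are $\mathcal O(W^{1/2}H^{-1/4})$ and $\mathcal O(W^{3/4}H^{-1/8})$, and sum to at most $\epsilon$ for large $H$.

*The YES case.* Use a satisfying labeling. For each cell, let $X_c$ be the sum over its earlier plays of $z$ times the change in height. Given $\omega_c$, each new summand is a sign with mean $\omega_c$. By Bayes' rule, the posterior mean of $\omega_c$ is $\sigma\tanh(X_c\operatorname{artanh}\sigma)$. Play $z=1$ if $X_c\ge0$ and $z=-1$ otherwise. The height then has drift $\sigma\tanh(|X_c|\operatorname{artanh}\sigma)\ge0$.

By Lemma A.1, it suffices to rule out $\mathbb ER\ge\epsilon^3H$. Suppose that it holds. Let $n_c'$ count the plays at $c$ at times $t<T$, and let $n=\sum_c\mathbb En'_c=\lambda^3\mathbb ER\ge\epsilon^3H/8$. Put
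$$k=\big\lfloor\epsilon^2H^{1/4}/(24\sqrt W)\big\rfloor.$$
Then $k\le\frac18\sqrt{n/(LW)}$. For large $H$ we also have $k\ge1$ and $k\sigma\le1/8$.

Let $\psi(x)=x^2$ for $|x|\le k$, and $\psi(x)=2k|x|-k^2$ otherwise. This function is even and convex, and the drift of $X_c$ has the sign of $X_c$. A play at $c$ therefore raises $\psi(X_c)$ in conditional mean by at least $\mathbf 1\{|X_c|<k\}$.

At time $T$ we have $\mathbb E|X_c|\le(\mathbb En'_c)^{1/2}+\sigma\mathbb En_c'$. Also $\psi(x)\le2k|x|$, and at most $LW$ cells are used. So the expected number of plays before $T$ with $|X_c|<k$ is at most
$$2k\big(\sqrt{LWn}+\sigma n\big)\le n/2.$$
Every other play has drift at least $\sigma\tanh(k\sigma)\ge k\sigma^2/2$. The return thus exceeds $\epsilon$ by at least
$$\frac{nk\sigma^2}{4L}\ge\frac{\epsilon^6K}{1536}>1,$$
which is impossible. $\square$

#### A.2.3 Consequences

**Proof of Theorem 5.4.** Apply Propositions 5.1–5.3 with a parameter of at most $\epsilon/4$. Proposition 5.1 covers the absolute metric, and the relative metric when $\kappa>q$. In the remaining cases, either $\Pi=\Pi_{\rm st}$ and $\kappa>4$, or $\Pi=\Pi_{\rm hd}$ and $\kappa>8/3$. These are covered by Propositions 5.2 and 5.3.

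For the last claim, use a NO instance in Proposition 5.1 or a YES instance in the other two, and let $D$ or $H$ grow. $\square$

**Proof of Proposition 5.5.** For part 1, take the ladder of Proposition 5.3 with one cell per height, parameter $\epsilon'\le\epsilon/3$ and $\sigma=H^{-1/\kappa}$. Theorem 4.5 gives $V_{\rm hd}\le\epsilon'+o(1)$ as $H\to\infty$. A controller that knows the kernel obtains drift $\sigma$ in every play. Its return is at most $1$, so $\mathbb ER\le8L/\sigma=o(H)$. Lemma A.1 shows that it earns at least $1-3\epsilon'$.

For part 2, take a chain of $D=\lceil\theta^{-q}/\epsilon\rceil$ states with reward $0$, followed by an absorbing goal with reward $1$. Each state advances with probability $1/2$ and otherwise stays. Every admissible mean advances with probability at least $1/4$, so $V_{\rm B}\ge1-\epsilon$ for $H=4D/\epsilon$. The law that blocks each state independently with probability $\theta^q$ belongs to $\mathcal M$. Hence $V_{\rm hd}\le(1-\theta^q)^D\le\epsilon$. $\square$
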